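# Closure and low-dimensional cuts for cones of quadratic forms

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $P$ be a pointed polyhedral cone, $\mathcal C$ the cone generated by the matrices $xx^T$ with $x\in P$, and $\mathcal D$ its standard polyhedral-semidefinite relaxation. Burer and Dong proposed two ways to tighten $\mathcal D$: a recursion over the faces of $P$ that depends on a choice of directions, and cuts on small groups of variables. We study the limits of both.

We show that the intersection of the depth-$t$ relaxations over all directions is the sum of $\mathcal C$ and the standard relaxations of the faces with $t$ tight inequalities. For fixed $t$ and rational data, this closure admits weak separation in polynomial time. For the orthant of dimension $n\ge5$, it is exact if and only if $t\ge n-4$, and for $t\ge1$ no semidefinite relaxation implies it. For $1\le t\le n-5$ it is incomparable with every positive level of Parrilo's hierarchy.

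For maximizing a quadratic form over $[-1,1]^N$, we prove that the valid inequalities whose Hessians have at most $k$ negative eigenvalues, $1\le k\le N$, together give worst-case ratio $\Theta(\log(2N/k))$. The order is unchanged if one also imposes every inequality of the Boolean quadric polytope, the closure at any depth $t\le N/2$, and any fixed level of the sum-of-squares hierarchy.

**Keywords:** Quadratic form, Completely positive matrix, Box constraints, Cutting plane, Semidefinite programming

**Mathematics Subject Classification:** 90C20, 90C22, 90C26

## 1 Introduction

Let $P:=\{x\in\mathbb R^n: Ax=0,\ Bx\ge0\}$ be a nonzero pointed cone, and let $b_1^T,\dots,b_m^T$ be the rows of $B$. A quadratic program over a slice of $P$ becomes a linear problem over
$$\mathcal C(P):=\operatorname{cone}\{xx^T:x\in P\}.$$
This cone is intractable in general, and it is usually replaced by
$$\mathcal D(P):=\{X\succeq0: AX=0,\ BXB^T\ge0\}.$$
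We write $\mathcal C$ and $\mathcal D$ when $P$ is understood.

Burer and Dong [5] strengthen $\mathcal D$ by splitting a point of $P$ into a multiple of a fixed direction and a boundary point, and then repeating this on the boundary. For $I\subseteq\{1,\dots,m\}$, put
$$P_I:=\{x\in P:\langle b_i,x\rangle=0\ \ \forall\, i\in I\},\qquad \mathcal C_I:=\mathcal C(P_I),\qquad \mathcal D_I:=\mathcal D(P_I).$$
Let $\mathcal V=(v_I)$ be a family of directions $v_I\in P_I$, with $v_I\neq0$ whenever $P_I\ne\{0\}$. Set $\mathcal D^{(0)}_I(\mathcal V):=\mathcal D_I$ and, for $1\le s\le m-|I|$,
$$\mathcal D_I^{(s)}(\mathcal V):=\left\{\zeta v_Iv_I^T+v_Iz^T+zv_I^T+Z:\ \begin{pmatrix}\zeta&z^T\\ z&Z\end{pmatrix}\succeq0,\ \ z\in P_I,\ \ Z\in\sum_{j\notin I}\mathcal D^{(s-1)}_{I\cup\{j\}}(\mathcal V)\right\}.\tag{1}$$
Their relaxation of depth $t$ is $\mathcal D^{(t)}(\mathcal V):=\mathcal D^{(t)}_\emptyset(\mathcal V)$. At depth one it depends only on $d:=v_\emptyset$ and is written $\mathcal D(d)$.

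They ask whether $\bigcap_d\mathcal D(d)=\mathcal C$, how to find a direction that cuts off a given matrix, and how their hierarchy compares with Parrilo's. For large problems, they suggest separating valid inequalities on small groups of variables. This paper answers the three questions and quantifies what such cuts can achieve on the box.

After some preparation in Section 2, Section 3 studies the *closure*
$$\mathcal E^{(t)}:=\bigcap_{\mathcal V}\mathcal D^{(t)}(\mathcal V)$$
and proves that
$$\mathcal E^{(t)}=\mathcal C+\sum_{|I|=t}\mathcal D_I .\tag{2}$$
Although $\mathcal C$ is one of the summands, the sum is tractable for fixed $t$. At depth one, a semidefinite program and a linear program find a violated direction whenever one exists.

Section 4 treats the orthant of dimension $n\ge5$. No semidefinite relaxation of any size implies $\mathcal E^{(1)}$, and no level of Parrilo's hierarchy implies even the single relaxation $\mathcal D(e)$. Conversely, the closure does not imply Parrilo's first level before depth $n-4$, where it becomes exact.

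Section 5 treats the maximization of a quadratic form over $[-1,1]^N$. The *index* of a valid quadratic inequality $q\ge0$ is the number of negative eigenvalues of the Hessian of $q$. Any cut that involves only $k$ variables, or only $k$ linear combinations of the variables, has index at most $k$. We prove that all cuts of index at most $k$ together overestimate the maximum by a factor of at most
$$1+2\ln(2N/k).$$
We also prove a lower bound of the same order. It survives the addition of the whole Boolean quadric polytope, the closure at depth $t\le N/2$, and sum-of-squares constraints of any fixed degree. Even with all of these present, a constant ratio therefore requires cuts of index $\Omega(N)$, and such cuts suffice.

### 1.1 Notation and terminology

We write $e$ for the all-ones vector and $\mathrm{Id}$ for the identity. Matrices carry the trace inner product, and $\|\cdot\|$ is the Euclidean or operator norm. The dual of a cone $K$ is $K^*$. A *spectrahedral shadow* is a linear image of the feasible set of a linear matrix inequality. We put $g:=B^Te$. Since $P$ is pointed, $\langle g,x\rangle>0$ for all nonzero $x\in P$.

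## 2 Properties of the Cones

The relaxation $\mathcal D(F)$ of a polyhedral cone $F$ does not depend on how $F$ is described, because
$$\mathcal D(F)=\{X\succeq0:\langle a,Xb\rangle\ge0\ \ \forall\, a,b\in F^*\}.\tag{3}$$
We use two facts about sums of positive semidefinite matrices. First, the range of each summand lies in the range of the sum. Second, the trace of the sum bounds each summand, so a finite sum of closed cones of such matrices is closed. In particular, the right side of (2) is closed.

**Lemma 1.** *If $0\ne X\in\mathcal D$, then $Xg\in P$ and $\langle g,Xg\rangle>0$.*

*Proof.* We have $AXg=0$ and $BXg=BXB^Te\ge0$. If $\langle g,Xg\rangle=0$, the nonnegative matrix $BXB^T$ vanishes. Then $BX=0$ and $AX=0$, and pointedness gives $X=0$. ∎

**Lemma 2.** *Let $\langle x,Qx\rangle\ge0$ on every $P_{\{i\}}$. If some $w$ satisfies $Aw=0$, $\langle g,w\rangle=0$ and $\langle w,Qw\rangle<0$, then $Q\in\mathcal C^*$.*

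*Proof.* For $x\in P$, the line $x+\mathbb Rw$ meets $P$ in a bounded segment with endpoints in $\bigcup_iP_{\{i\}}$. The form is concave on this segment and nonnegative at its endpoints. ∎

These two lemmas come from [5, Lemmas 1–3]. The next one supplies the directions. For the orthant it goes back to Gaddum [12], and Dickinson [10] uses related vectors as certificates of copositivity.

**Lemma 3.** *If $P_I\ne\{0\}$ and $Q\in\mathcal C_I^*$, then some nonzero $v\in P_I$ satisfies $Qv\in P_I^*$.*

*Proof.* On the polytope $P_I\cap\{x:\langle g,x\rangle=1\}$, the minimax theorem gives
$$\max_v\min_z\langle z,Qv\rangle=\min_z\max_v\langle z,Qv\rangle\ge\min_z\langle z,Qz\rangle\ge0.\qquad∎$$

The last lemma shows that sum-of-squares constraints of bounded degree accept a sufficiently narrow Gaussian distribution, in any dimension.

**Lemma 4.** *Let $\xi$ be a standard Gaussian vector, let $\|a_1\|,\dots,\|a_j\|\le1$, and let $0<\gamma\le1/(9\ell^3)$. Every polynomial $f$ with $j+\deg f\le\ell$ satisfies*
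$$\mathbb E\Big[f(\xi)^2\prod_{i=1}^j\big(1+\sqrt\gamma\,\langle a_i,\xi\rangle\big)\Big]\ge0 .$$

*Proof.* The orthonormal Hermite polynomials satisfy $xh_p=\sqrt{p+1}\,h_{p+1}+\sqrt p\,h_{p-1}$. By rotation invariance, multiplication by $\langle a_i,\xi\rangle$ therefore has $L^2$ norm at most $2\sqrt\ell$ on polynomials of degree less than $\ell$. Let $\pi$ denote the product in the statement. Expanding it gives
$$\|(\pi-1)f\|_{L^2}\le\big((1+2\sqrt{\gamma\ell})^{\ell}-1\big)\|f\|_{L^2}\le\big(\exp(2/3)-1\big)\|f\|_{L^2}\le\|f\|_{L^2}.$$
The claim follows from the Cauchy–Schwarz inequality. ∎

## 3 Closure and Separation

Section 3.1 proves (2). Section 3.2 finds violated directions at depth one, and Section 3.3 treats every fixed depth.

### 3.1 The closure

For the matrices in (1) we have
$$\langle Q,\ \zeta vv^T+vz^T+zv^T+Z\rangle=\zeta\langle v,Qv\rangle+2\langle z,Qv\rangle+\langle Q,Z\rangle .\tag{4}$$
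If $v,z\in P_I$ and $Qv\in P_I^*$, the first two terms are nonnegative. The same identity underlies [5, Proposition 6], which treats depth one with exact boundary cones.

**Theorem 1.** *Equation (2) holds for $0\le t\le m$. Moreover, a compact convex set disjoint from $\mathcal E^{(t)}$ is disjoint from $\mathcal D^{(t)}(\mathcal V)$ for a single family $\mathcal V$.*

*Proof.* Let $\mathcal G$ be the right side of (2). We first show by induction on $s$ that the convex cone $\mathcal D_I^{(s)}(\mathcal V)$ contains $\mathcal C_I$ and every $\mathcal D_J$ with $J\supseteq I$ and $|J|=|I|+s$. This is clear for $s=0$. For $s\ge1$, the cones $\mathcal D_J$ are obtained with $\zeta=0$ and $z=0$.

Now let $0\ne x\in P_I$, and let $\alpha\ge0$ be maximal with $y:=x-\alpha v_I\in P_I$. By pointedness $\alpha$ is finite, and $y\in P_{I\cup\{j\}}$ for some $j\notin I$. The choice $(\zeta,z,Z)=(\alpha^2,\alpha y,yy^T)$ in (1) gives $xx^T$. This completes the induction and shows that $\mathcal G\subseteq\mathcal E^{(t)}$.

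Next let $\mathcal X$ be a compact convex set disjoint from $\mathcal G$. Since $\mathcal G$ is closed, some
$$Q\in\mathcal G^*=\mathcal C^*\cap\bigcap_{|I|=t}\mathcal D_I^*$$
is negative on $\mathcal X$. By Lemma 3, we can choose $\mathcal V$ with $Qv_I\in P_I^*$ for every $I$. By (4) and induction on $s$, the matrix $Q$ is nonnegative on $\mathcal D_I^{(s)}(\mathcal V)$ whenever $|I|+s=t$. Hence $\mathcal D^{(t)}(\mathcal V)$ is disjoint from $\mathcal X$. Taking $\mathcal X$ to be a point gives $\mathcal E^{(t)}\subseteq\mathcal G$. ∎

**Corollary 1.** *The cones $\mathcal E^{(t)}$ decrease with $t$. We have $\mathcal E^{(t)}=\mathcal C$ if and only if $\mathcal D_I=\mathcal C_I$ for all $I$ with $|I|=t$.*

*Proof.* Monotonicity and sufficiency follow from (2). If $\mathcal E^{(t)}=\mathcal C$, each $X\in\mathcal D_I$ is a sum of matrices $xx^T$ with $x\in P$. Each such $x$ lies in the range of $X$, and hence in $P_I$. ∎

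### 3.2 A separation algorithm

Write $\mathcal D_i:=\mathcal D_{\{i\}}$. The following procedure is that of [5], with relaxed boundary cones and one additional step.

> **Algorithm 1** Finding a violated direction
>
> **Input:** a symmetric matrix $X$.
> **Output:** YES if $X\in\mathcal E^{(1)}$; otherwise, a nonzero $d\in P$ with $X\notin\mathcal D(d)$.
>
> 1. If $X\notin\mathcal D$, return any nonzero $d\in P$.
> 2. Put $\bar x:=Xg$. Find the value $\kappa$ and a minimizer $\bar Q$ of the semidefinite program
> $$\min\Big\{\langle Q,X\rangle:\ Q\in\bigcap_i\mathcal D_i^*,\ \ \langle\bar x,Q\bar x\rangle\ge0,\ \ -\mathrm{Id}\preceq Q\preceq \mathrm{Id}\Big\}.$$
> 3. If $\kappa\ge0$, return YES.
> 4. Return a solution $d$ of the linear system $d\in P$, $\langle g,d\rangle=1$, $\bar Qd\in P^*$.

**Theorem 2.** *Algorithm 1 is correct when its two subproblems are solved exactly.*

*Proof.* Step 1 is correct because $\mathcal D(d)\subseteq\mathcal D$ [5, Theorem 3]. Let $X\in\mathcal D$, so that $\bar x\in P$. If $X\notin\mathcal E^{(1)}$, Theorem 1 gives $Q\in\mathcal C^*\cap\bigcap_i\mathcal D_i^*$ with $\langle Q,X\rangle<0$. A positive multiple of $Q$ is feasible in Step 2, so $\kappa<0$. Thus Step 3 is correct.

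Suppose that $\kappa<0$. By Lemma 1, the matrix $W:=X-\bar x\bar x^T/\langle g,Xg\rangle$ is well defined. It satisfies
$$W\succeq0,\qquad AW=0,\qquad Wg=0,\qquad \langle\bar Q,W\rangle<0.$$
Some vector $w$ in its range therefore meets the conditions of Lemma 2, and $\bar Q\in\mathcal C^*$. By Lemma 3, the system in Step 4 is feasible. By (4), $\bar Q$ is nonnegative on $\mathcal D(d)$, so $X\notin\mathcal D(d)$. ∎

### 3.3 Fixed depth

For a cone $\mathcal R\subseteq\mathcal D$, let $\widehat{\mathcal R}:=\{X\in\mathcal R:\langle g,Xg\rangle=1\}$.

**Proposition 1.** *Minimizing $\langle H,X\rangle$ over $\widehat{\mathcal E}^{(t)}$ reduces to $O(m^t)$ semidefinite and linear programs of polynomial size. For fixed $t$ and rational data, weak optimization and weak separation over $\widehat{\mathcal E}^{(t)}$, within its affine hull, take polynomial time.*

*Proof.* For $|I|=t$, let $\nu_I$ be the minimum over $\widehat{\mathcal D}_I$. For $|I|<t$, let $\nu_I$ be the least $\nu$ for which there is an $x\in P_I$ with $\langle g,x\rangle=1$ and with $Hx-\nu g$ in the span of the rows of $A$ and the $b_i$, $i\in I$. This is a linear program, and $\nu=\langle x,Hx\rangle$ at each feasible point. Infeasible programs have value $+\infty$. By (2), each $\nu_I$ is at least the desired minimum.

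Again by (2), the minimum is attained in some $\widehat{\mathcal D}_I$ with $|I|=t$, or at a matrix $xx^T\in\widehat{\mathcal C}$. In the second case, let $I$ be the set of inequalities tight at $x$. If $|I|\ge t$, the first case applies. Otherwise the first-order optimality conditions make $x$ feasible for the linear program indexed by $I$. So the minimum is $\min_I\nu_I$.

Within its affine hull, each nonempty set above has inner and outer radii of polynomial encoding length. For the inner radius, use the independent matrices built from extreme rays in [5, Proposition 1]. The ellipsoid method and the equivalence of weak optimization and separation [13, Chapter 4] complete the proof. ∎

## 4 Completely Positive Matrices

In this section $P=\mathbb R^n_+$. Then $\mathcal C$ is the completely positive cone and $\mathcal D$ is the doubly nonnegative cone.

### 4.1 Literature review

Maxfield and Minc [16] proved that $\mathcal C=\mathcal D$ if and only if $n\le4$. Bodirsky, Kummer and Thom [4] proved that $\mathcal C^*$ is not a spectrahedral shadow for $n\ge5$. The same then holds for $\mathcal C$, because duality preserves spectrahedral shadows.

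Parrilo's cone $\mathcal K^\ell$ [19] consists of the matrices $Q$ for which
$$\Big(\sum_iz_i^2\Big)^\ell\sum_{i,j}Q_{ij}z_i^2z_j^2$$
is a sum of squares. These cones are closed and increase with $\ell$, and $\mathcal K^0=\mathcal D^*$. Their duals are semidefinite relaxations of $\mathcal C$. For $Q\in\mathcal K^\ell$, averaging over sign changes of $z$ writes $\langle e,x\rangle^\ell\langle x,Qx\rangle$ as a sum of terms $f(x)^2\prod_{i\in S}x_i$ of degree $\ell+2$.

The Horn form is
$$h(x):=\sum_{i=1}^5\big(x_i^2-2x_ix_{i+1}+2x_ix_{i+2}\big),$$
with indices modulo 5. Its matrix $H_0$ lies in $\mathcal K^1\setminus\mathcal K^0$ [19]. Dickinson, Dür, Gijben and Hildebrand [11] showed that diagonal scaling can move it out of any given $\mathcal K^\ell$. We use their idea with a scaling that keeps the row sums nonnegative.

### 4.2 Exactness and semidefinite relaxations

Corollary 1 and [16] give the following.

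**Corollary 2.** *$\mathcal E^{(t)}=\mathcal C$ if and only if $t\ge n-4$. In particular, $\bigcap_{0\ne d\in P}\mathcal D(d)=\mathcal C$ if and only if $n\le5$.*

**Theorem 3.** *For $n\ge5$, no spectrahedral shadow $\mathcal R$ satisfies $\mathcal C\subseteq\mathcal R\subseteq\mathcal E^{(1)}$.*

*Proof.* Define $T:\mathbb R^5\to\mathbb R^n$ by $Ty:=(y_1,\dots,y_5,y_5,\dots,y_5)$. If $\mathcal R$ exists, then $\{Y:TYT^T\in\mathcal R\}$ is a spectrahedral shadow containing $\mathcal C(\mathbb R^5_+)$.

Let $Y$ belong to it. By Theorem 1, $TYT^T=X_0+\sum_{i=1}^nX_i$ with $X_0\in\mathcal C$ and $X_i\in\mathcal D_i$. The range of each summand lies in that of $T$. Hence $X_i=TY_iT^T$, where $Y_i$ is the leading $5\times5$ block of $X_i$.

The matrix $Y_0$ is completely positive. For $i\ge1$, the matrix $Y_i$ is doubly nonnegative and its row $\min\{i,5\}$ vanishes, so it is completely positive by [16]. Thus the shadow equals $\mathcal C(\mathbb R^5_+)$, contrary to [4]. ∎

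Consequently, for $n\ge5$ and $t\ge1$, no finite collection of families $\mathcal V$ gives the closure.

### 4.3 Comparison with Parrilo's hierarchy

**Theorem 4.** *Let $n\ge5$.*

*(i) For every $\ell\ge0$, we have $(\mathcal K^\ell)^*\not\subseteq\mathcal D(e)$.*

*(ii) For every $t\le n-5$, we have $\mathcal E^{(t)}\not\subseteq(\mathcal K^1)^*$.*

*Proof.* (i) For $0<\delta<1$, let $w:=(1,1,\delta,\delta^2,\delta)$. Then
$$H_0w=(\delta^2,\ \delta^2,\ 2\delta-\delta^2,\ 2-2\delta+\delta^2,\ 2\delta-\delta^2)\ge0.$$
For $\eta>0$, let $Q_0$ be the matrix of the strictly copositive form $h(w_1x_1,\dots,w_5x_5)+\eta\sum_{i\le5}x_i^2$. Let $Q$ be the matrix of this form plus $M\sum_{j>5}(x_j-x_5)^2$, where $M>0$. Then $Qe\ge0$.

For $i\le5$ we have $Q\in\mathcal D_i^*$ by [16]. For $i>5$ and $X\in\mathcal D_i$ with leading $5\times5$ block $Y$,
$$\langle Q,X\rangle\ge\langle Q_0,Y\rangle+MY_{55}.$$
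On the compact set of doubly nonnegative $Y$ with trace one, $\langle Q_0,Y\rangle$ is positive wherever $Y_{55}=0$. So the right side is nonnegative once $M$ is large. For such $M$, equation (4) gives $Q\in\mathcal D(e)^*$.

Suppose that $(\mathcal K^\ell)^*\subseteq\mathcal D(e)$. Then all these matrices $Q$ lie in $\mathcal K^\ell$. Substitute $z_j=z_5$ for $j>5$, let $\eta\to0$, and rescale the variables. Since the cone of sums of squares of a given degree is closed,
$$\big(\delta^2z_1^2+\delta^2z_2^2+\delta z_3^2+z_4^2+(n-4)\delta z_5^2\big)^\ell\,h(z_1^2,\dots,z_5^2)$$
is a sum of squares. Letting $\delta\to0$ shows the same for $z_4^{2\ell}h(z_1^2,\dots,z_5^2)$. Each square in such a sum is divisible by $z_4^{2\ell}$. Hence $H_0\in\mathcal K^0$, a contradiction.

(ii) Put $\sigma:=\sum_{i\le5}x_i$ and $\sigma':=\sum_{j>5}x_j$, and let $Q$ be the matrix of $h+\sigma\sigma'$. Then
$$(\sigma+\sigma')(h+\sigma\sigma')=\sigma h+\sigma'(h+\sigma^2)+\sigma(\sigma')^2 .$$
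The last two terms have nonnegative coefficients, and $H_0\in\mathcal K^1$. So $Q\in\mathcal K^1$. Take a doubly nonnegative $Y$ with $\langle H_0,Y\rangle<0$ and pad it with $n-5$ zero rows and columns. The resulting matrix lies in $\mathcal E^{(t)}$ by Theorem 1, and $Q$ cuts it off. ∎

The resulting bounds can differ by arbitrarily large factors in either direction.

**Example 1.** Let $S=\{y\in\mathbb R^p:\langle a_i,y\rangle\le1,\ i=1,\dots,n\}$ be a simplicial polytope with $n$ facets and $S=-S$. Suppose that $S$ contains the unit ball and that $R:=\max_{y\in S}\|y\|\le2$. A fine, generic, symmetric net on the sphere of radius 2 gives such a polytope. Then $\|a_i\|\le1$ and $\sum_ia_i=0$.

Let $W$ be the injective matrix with rows $(1,-a_i^T)$, with columns indexed from 0. A relaxation $\mathcal R$ of $\mathcal C$ bounds $R^2$ by
$$\max\Big\{\sum_{j=1}^pY_{jj}:\ Y_{00}=1,\ WYW^T\in\mathcal R\Big\}.$$

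For $\mathcal R=(\mathcal K^\ell)^*$, take $x=W(1,\sqrt\gamma\,\xi)$ with $\xi$ standard Gaussian and $\gamma=1/(9(\ell+2)^3)$. Since $\langle e,x\rangle=n$, Lemma 4 gives $\mathbb E\,xx^T\in(\mathcal K^\ell)^*$. The bound is thus at least $\gamma p$, which tends to infinity with $p$.

For $\mathcal R=\mathcal D(e)$, the bound is exactly $R^2$. To see this, write $WYW^T$ as in (1). Let $e_0$ be the zeroth unit vector. Since $e=We_0$, any $a$ with $W^Ta=0$ satisfies $\langle a,Za\rangle=0$, and hence $\langle a,z\rangle=0$. Therefore
$$Y=\zeta e_0e_0^T+e_0\hat z^T+\hat ze_0^T+\sum_iY_i ,$$
where $W\hat z\ge0$ and $Y_i\in\mathcal D(F_i)$, with $F_i$ the cone over the $i$-th facet. In particular $\hat z_0\ge0$.

Since $F_i$ is simplicial, (3) shows that $Y_i$ is a nonnegative combination of matrices $(1,y)(1,y')^T$, where $y$ and $y'$ are vertices of $S$. As $\langle y,y'\rangle\le R^2$, the matrix $\operatorname{Diag}(R^2,-1,\dots,-1)$ is nonnegative on every term. This gives $\sum_{j\ge1}Y_{jj}\le R^2$.

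**Example 2.** The stability number of a graph with adjacency matrix $A_G$ is
$$\max\{\langle ee^T,X\rangle:\ \langle \mathrm{Id}+A_G,X\rangle=1,\ X\in\mathcal C\}.$$
Replacing $\mathcal C$ by $(\mathcal K^1)^*$ is exact when this number is 2 [8].

For infinitely many $p$, Alon [2] constructed regular triangle-free graphs $F$ on $p$ vertices with degree $\Omega(p^{2/3})$ and least eigenvalue $-\lambda$, where $\lambda=O(p^{1/3})$. Add $t$ isolated vertices to $F$ and let $G$ be the complement, which has stability number 2. The matrix $(A_F+\lambda\,\mathrm{Id})/(p\lambda)$, padded with zeros, satisfies the linear constraint and lies in $\mathcal E^{(t)}$. Its value is $\Omega(p^{1/3})$.

## 5 The Box

In this section $P$ is the homogenization of $[-1,1]^N$. We identify a matrix $X$ having $X_{11}=1$ with a pair $(x,Y)$ of first and second moments. For a symmetric matrix $H$, let
$$\mu(H):=\max\{\langle y,Hy\rangle:y\in[-1,1]^N\}.$$
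The *ratio* of a relaxation $\mathcal R$ is
$$\rho(\mathcal R):=\sup\{\langle H,Y\rangle/\mu(H):\ (x,Y)\in\mathcal R,\ \mu(H)>0\}.$$
The diagonal of $H$ is unrestricted.

### 5.1 Literature review

Anstreicher and Burer [3] proved that $\mathcal C=\mathcal D$ if and only if $N\le2$. By Corollary 1, the closure $\mathcal E^{(t)}$ is therefore exact if and only if $t\ge N-2$.

Burer and Letchford [6] showed that the inequalities of the Boolean quadric polytope are valid for the box, and that adding them to $\mathcal D$ does not give $\mathcal C$ when $N=3$. The experiments in [5, Example 7] suggest that the remaining gap is very small in that dimension. Zhang and Wang [20] give submodular instances on which an additive gap survives all Boolean inequalities.

Nemirovski, Roos and Terlaky [18] and Megretski [17] showed that the basic semidefinite relaxation has ratio of order $\log N$. For linear problems, Dey, Molinaro and Wang [9] study how well cuts on few variables approximate a polytope.

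We consider three relaxations. Each is defined by linearizing a family of quadratic inequalities $q\ge0$ that are valid on the box.

- $\mathcal N_k$ uses all valid inequalities of index at most $k$.
- $\mathcal B$ uses all valid inequalities without square terms. Up to an affine change of variables, these are the inequalities of the Boolean quadric polytope.
- $\mathcal L_\ell$ uses all $q$ that are sums of terms $f^2\pi$ of degree at most $\ell$, where $\pi$ is a product of factors $1\pm y_i$.

The constraints of $\mathcal D$ have index at most one. The set $\mathcal N_k$ also enforces the exact hull on every $k$ variables. It includes every cut obtained by applying a $k\times k$ copositive matrix to $k$ affine functions that are nonnegative on the box. We make no claim that $\mathcal N_k$ or $\mathcal B$ is tractable.

### 5.2 What cuts of index $k$ achieve

Both the upper and the lower bound use a random walk in which a constraint stays tight once it is reached. This device is due to Lovett and Meka [15], and it is applied to semidefinite rounding in [1]. We need a variant with an additional projection.

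Let $U$ have rows $u_1,\dots,u_N\in\mathbb R^r$. Fix an orthogonal projection $F$ on $\mathbb R^r$, a threshold $\beta>0$, and a limit $s\le\infty$. Starting from $\xi_0=0$, define for $0\le\tau\le1$
$$S_\tau:=\{i:|\langle u_i,\xi_\tau\rangle|=\beta\},\qquad R_\tau:=\begin{cases}(\mathrm{Id}-\Pi_\tau)F&\text{if }|S_\tau|<s,\\ 0&\text{otherwise,}\end{cases}\qquad d\xi_\tau=R_\tau\,dW_\tau .$$
Here $\Pi_\tau$ is the orthogonal projection onto $\operatorname{span}\{u_i:i\in S_\tau\}$, and $W$ is a standard Brownian motion.

**Lemma 5.** *The process is well defined, the sets $S_\tau$ increase, and:*

*(i) $\|U\xi_1\|_\infty\le\beta$;*

*(ii) $\mathbb E\langle w,\xi_1\rangle^2=\int_0^1\mathbb E\|R_\tau^Tw\|^2\,d\tau$ for every $w$;*

*(iii) if $\|R_\tau^Tu_i\|\le\sigma$ always holds, then $\Pr(i\in S_1)\le2\exp(-\beta^2/(2\sigma^2))$.*

*Proof.* For $i\in S_\tau$ we have $R_\tau^Tu_i=0$, so $\langle u_i,\xi_\tau\rangle$ no longer moves. The process thus consists of at most $N+1$ stopped Brownian motions, each with constant covariance, and (i) holds. Part (ii) is the Itô isometry. Part (iii) is the exponential inequality for a continuous martingale with quadratic variation at most $\sigma^2$. ∎

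**Theorem 5.** *For $1\le k\le N$, we have $\rho(\mathcal N_k)\le1+2\ln(2N/k)$.*

*Proof.* Let $(x,Y)\in\mathcal N_k$. Then $Y\succeq0$ and $Y_{ii}\le1$. The uniform distribution on the vertices has moments $(0,\mathrm{Id})$. Mixing with it and passing to a limit, we may assume that $Y\succ0$.

Write $Y=VV^T$ with $V$ square and $V^THV=\operatorname{Diag}(\lambda)$, where $\lambda_1\ge\dots\ge\lambda_N$. Let $p$ be the number of positive $\lambda_j$. If $p\le k$, the inequality $\mu(H)-\langle y,Hy\rangle\ge0$ has index at most $k$, and we are done. So let $p>k$.

Define $H'$ by replacing $\lambda_{k+1},\dots,\lambda_p$ with zero in $V^THV$. Then $H'\preceq H$, and $H'$ has $k$ positive eigenvalues. Hence
$$\langle H,Y\rangle-\sum_{j=k+1}^p\lambda_j=\langle H',Y\rangle\le\mu(H')\le\mu(H).\tag{5}$$

Let $U$ consist of the first $p$ columns of $V$. Its rows have norm at most one. Run the walk with $F=\mathrm{Id}$, $s=\infty$ and $\beta^2=2\ln(2N/k)$. By Lemma 5(iii), $\mathbb E|S_1|\le k$. Put $\tilde\lambda_j:=\min\{\lambda_j,\lambda_k\}$. Since $\operatorname{trace}\Pi_\tau\le|S_1|$, parts (i) and (ii) give
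$$\beta^2\mu(H)\ge\sum_{j\le p}\tilde\lambda_j\,\mathbb E(\xi_1)_j^2=\int_0^1\mathbb E\sum_{j\le p}\tilde\lambda_j\big(1-(\Pi_\tau)_{jj}\big)\,d\tau\ge\sum_{j\le p}\tilde\lambda_j-k\lambda_k=\sum_{j=k+1}^p\lambda_j .$$
Adding this to (5) proves the theorem. ∎

### 5.3 A matching lower bound

**Theorem 6.** *There is an absolute constant $c>0$ such that, for $1\le k\le N$, $0\le t\le N/2$ and $\ell\ge2$,*
$$\rho\big(\mathcal N_k\cap\mathcal B\cap\mathcal L_\ell\cap\mathcal E^{(t)}\big)\ \ge\ \frac{c}{\ell^3}\,\ln\frac{2N}{k}.$$

The proof uses a random subspace that meets the box only in short vectors. We show that none of the four relaxations detects this. The next lemma collects standard properties of Gaussian matrices. We write $U_T$ for the submatrix formed by the rows in $T$.

**Lemma 6.** *There is a constant $L_0$ with the following property. Let $L_0\le L\le N^{1/4}$, and put*
$$r:=\lceil N/L\rceil,\qquad s:=\lceil N/L^2\rceil,\qquad\theta:=L^{-1/3}.$$
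*Then some $N\times r$ matrix $U$ with unit rows $u_i$ satisfies:*

*(a) $\|U_TU_T^T-\mathrm{Id}\|\le\theta$ whenever $|T|\le s$;*

*(b) $|\langle u_i,u_j\rangle|\le N^{-1/3}$ for $i\ne j$;*

*(c) $\|U\|^2\le10L$;*

*(d) $\|y\|^2\le400N/\ln L$ for all $y\in[-1,1]^N\cap\operatorname{range}U$.*

*Proof.* Let $G$ be an $N\times r$ standard Gaussian matrix, and obtain $U$ by normalizing its rows. Each failure probability below tends to zero as $L\to\infty$, uniformly in $N\ge L^4$. We may assume that $\theta\le1/2$.

For $p\ge q$, the singular values of a $p\times q$ Gaussian matrix lie within $\sqrt q+\omega$ of $\sqrt p$, except with probability $2\exp(-\omega^2/2)$ [7]. Apply this to $G_T^T$ with $|T|=s$ and $\omega=\theta\sqrt r/20$. For large $L$ we have $\sqrt s\le\omega$. Moreover,
$$\ln\binom Ns=O(NL^{-2}\ln L),\qquad \omega^2\ge NL^{-5/3}/400 .$$
By a union bound, all singular values of all $G_T$ lie in $(1\pm\theta/10)\sqrt r$. The same then holds for all row norms of $G$, and (a) follows. The singular value bound also gives $\|G\|\le3\sqrt N$, and hence (c).

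For $i\ne j$, the spherical cap bound shows that (b) fails with probability at most $2\exp(-rN^{-2/3}/2)$. Since $r\ge N^{3/4}$, a union bound proves (b).

For (d), put $a:=\frac12\sqrt{\ln L}$. For large $L$, we have $a\ge1$, and a standard Gaussian exceeds $a$ in absolute value with probability at least $L^{-1/4}$. For a fixed unit vector $\xi$, Chernoff's bound shows that $G\xi$ has at least $NL^{-1/4}/2$ such entries, except with probability $\exp(-NL^{-1/4}/8)$.

The unit sphere has a $\delta$-net of size $\exp(O(NL^{-1}\ln L))$, where $\delta:=L^{-1/8}/10$. So the conclusion holds for all points of the net. Moving $\xi$ by at most $\delta$ changes at most $9N\delta^2/(a/2)^2<NL^{-1/4}/2$ entries of $G\xi$ by more than $a/2$. Hence $\|G\xi\|_\infty\ge a\|\xi\|/2$ for all $\xi$, and therefore
$$\|U\xi\|_\infty^2\ge\frac{\ln L}{20r}\|\xi\|^2 .$$
If $y=U\xi$ lies in the box, then (c) and $r\le2N/L$ give $\|y\|^2\le10L\cdot20r/\ln L\le400N/\ln L$. ∎

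The main step is to show that cuts of low index cannot exclude a fixed multiple of $UU^T$.

**Lemma 7.** *Let $U$ be as in Lemma 6, with $L_0$ sufficiently large. If $H$ has at most $N/L^4$ positive eigenvalues, then $\langle H,UU^T\rangle\le32\,\mu(H)$.*

*Proof.* Put $M:=U^THU$. Let $F$ be the projection onto the span of the eigenvectors of $M$ with positive eigenvalues, so that $\operatorname{rank}F\le N/L^4$. With $a_i:=\|Fu_i\|^2$, property (c) gives $\sum_ia_i\le10N/L^3$. Run the walk with this $F$, with $\beta=4$, and with the limit $s$ of Lemma 6.

We first show that constraints rarely become tight. While $|S_\tau|<s$, property (a) gives
$$\|\Pi_\tau w\|^2\le2\sum_{j\in S_\tau}\langle u_j,w\rangle^2\qquad\text{for all }w.\tag{6}$$
For $i\notin S_\tau$, property (a) applied to $S_\tau\cup\{i\}$ then gives $\|\Pi_\tau u_i\|^2\le2\theta^2$. It follows that at all times
$$\|R_\tau^Tu_i\|^2\le\sigma_i^2:=\min\{1,\ 2a_i+4\theta^2\}.$$
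Put $\varepsilon:=2\exp(-8)<1/100$ and $p_i:=\Pr(i\in S_1)$. Lemma 5(iii) and $\sigma_i\le1$ give
$$p_i\le2\exp(-8/\sigma_i^2)\le\varepsilon\sigma_i^8 .$$
Also $\sigma_i^8\le4a_i+(8\theta^2)^4$. For large $L$, therefore,
$$\sum_i\sigma_i^8\le40NL^{-3}+4096NL^{-8/3}\le s .$$
We conclude that
$$p_i\le\varepsilon\ \text{ for all }i,\qquad\sum_ip_i\le\varepsilon s .\tag{7}$$

By Markov's inequality, $\Pr(|S_\tau|\ge s)\le\varepsilon$. By (7), the vector $(p_i/\varepsilon)$ is a convex combination of indicator vectors of sets of size at most $s$. So (6) and (a) give, for every unit vector $w$,
$$\mathbb E\big[\mathbf 1_{\{|S_\tau|<s\}}\|\Pi_\tau w\|^2\big]\le2\sum_ip_i\langle u_i,w\rangle^2\le2\varepsilon(1+\theta)\le3\varepsilon .$$

Now let $w$ be a unit eigenvector of $M$. If its eigenvalue is positive, then $Fw=w$. While $|S_\tau|<s$, we then have
$$\|R_\tau^Tw\|^2\ge\langle w,R_\tau^Tw\rangle^2=(1-\|\Pi_\tau w\|^2)^2\ge1-2\|\Pi_\tau w\|^2 .$$
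Lemma 5(ii) gives $\mathbb E\langle w,\xi_1\rangle^2\ge1-7\varepsilon\ge1/2$.

If the eigenvalue is not positive, then $Fw=0$ and $\|R_\tau^Tw\|\le\mathbf 1_{\{|S_\tau|<s\}}\|\Pi_\tau w\|$. In this case $\mathbb E\langle w,\xi_1\rangle^2\le3\varepsilon\le1/2$.

Summing over an eigenbasis gives $\mathbb E\langle\xi_1,M\xi_1\rangle\ge\frac12\operatorname{trace}M$. Since $U\xi_1/4$ lies in the box, the left side is at most $16\mu(H)$. Finally, $\operatorname{trace}M=\langle H,UU^T\rangle$. ∎

*Proof of Theorem 6.* Every ratio is at least one. By decreasing $c$, we may therefore assume that $N/k$ exceeds any fixed constant.

First let $t=0$. Take $L:=(N/k)^{1/4}$, take $U$ from Lemma 6, and put
$$\gamma:=\frac1{9\ell^3},\qquad (x,Y):=(0,\ \gamma UU^T).$$

*Membership in $\mathcal N_k$.* Let $\alpha+\langle b,y\rangle-\langle y,Hy\rangle\ge0$ be valid, where $H$ has at most $k$ positive eigenvalues. Averaging over $\pm y$ gives $\alpha\ge\mu(H)$. Since $\gamma\le1/32$, Lemma 7 gives $\langle H,Y\rangle\le\alpha$. In particular, $(x,Y)$ also lies in $\mathcal D=\mathcal E^{(0)}$.

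*Membership in $\mathcal L_\ell$.* The pair $(x,Y)$ consists of the moments of $y=\sqrt\gamma\,U\xi$ with $\xi$ standard Gaussian. Lemma 4 applies.

*Membership in $\mathcal B$.* We invert the arcsine law, as in Krivine's rounding [14]. Put $\kappa:=\pi\gamma/2\le1/2$. Define $Z_{ii}:=1$ and $Z_{ij}:=\sin(\kappa\langle u_i,u_j\rangle)$ for $i\neq j$. By (b),
$$Z=\kappa UU^T+(1-\kappa)\mathrm{Id}+\Delta,\qquad|\Delta_{ij}|\le\frac{\kappa^3}{6N}.$$
So $\|\Delta\|\le1/48$ and $Z\succeq0$. Let $z\in\{-1,1\}^N$ be the sign vector of a centered Gaussian with covariance $Z$. Then $\mathbb Ez=0$, and for $i\ne j$,
$$\mathbb Ez_iz_j=\tfrac2\pi\arcsin Z_{ij}=Y_{ij}.$$
Hence $(x,Y)$ satisfies every valid inequality without square terms.

*The objective.* Let $\Pi$ be the orthogonal projection onto $\operatorname{range}U$, and put $H_\lambda:=\mathrm{Id}-\lambda(\mathrm{Id}-\Pi)$. Then $\langle H_\lambda,Y\rangle=\gamma N$ and $\mu(H_\lambda)>0$ for every $\lambda$. By compactness and (d),
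$$\lim_{\lambda\to\infty}\mu(H_\lambda)=\max\{\|y\|^2:y\in[-1,1]^N\cap\operatorname{range}U\}\le\frac{400N}{\ln L}.$$
The ratio is thus at least $\gamma\ln(N/k)/1600$.

For general $t\le N/2$, carry out this construction on $N-t$ variables and append $t$ variables equal to one. An inequality defining $\mathcal N_k$, $\mathcal B$ or $\mathcal L_\ell$ restricts on this face to an inequality of the same kind, so the three memberships persist. The new moment matrix lies in $\mathcal D_I$ for a set $I$ of size $t$, and hence in $\mathcal E^{(t)}$ by Theorem 1. Padding $H_\lambda$ with zeros changes neither value. The ratio is therefore at least $\gamma\ln(N/(2k))/1600$, which proves the theorem. ∎

Theorems 5 and 6 together give the following.

**Corollary 3.** *Fix $\ell\ge2$. Uniformly for $1\le k\le N$ and $0\le t\le N/2$, both $\mathcal N_k$ and $\mathcal N_k\cap\mathcal B\cap\mathcal L_\ell\cap\mathcal E^{(t)}$ have ratio $\Theta(\log(2N/k))$.*

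In particular, fix $\delta\in(0,1)$. Add to $\mathcal D$ the whole Boolean quadric polytope and the exact hull on every group of at most $N^{1-\delta}$ variables. The ratio is still $\Omega(\log N)$, the same order as for the basic semidefinite relaxation.

## 6 Future Directions

The upper bound in Theorem 5 uses all cuts of index $k$. We do not know whether cuts supported on $k$ variables achieve the same order when $k=N^{1-o(1)}$. We also do not know the correct dependence on $\ell$ in Theorem 6, or the counterpart of Corollary 3 for completely positive matrices.

On the algorithmic side, Theorem 2 gives exact separation only at depth one, whereas Proposition 1 gives weak separation at every fixed depth. It would be useful to test the directions produced by Algorithm 1 against the default choice $d=e$ on problems of practical size.

## References

[1] S. Abbasi-Zadeh, N. Bansal, G. Guruganesh, A. Nikolov, R. Schwartz, and M. Singh. Sticky Brownian rounding and its applications to constraint satisfaction problems. In *Proceedings of SODA*, 2020.

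[2] N. Alon. Explicit Ramsey graphs and orthonormal labelings. *Electron. J. Combin.*, 1:R12, 1994.

[3] K. M. Anstreicher and S. Burer. Computable representations for convex hulls of low-dimensional quadratic forms. *Math. Program.*, 124:33–43, 2010.

[4] M. Bodirsky, M. Kummer, and A. Thom. Spectrahedral shadows and completely positive maps on real closed fields. arXiv:2206.06312.

[5] S. Burer and H. Dong. Separation and relaxation for cones of quadratic forms. *Math. Program.*, 137:343–370, 2013. Numbering follows the version of April 2011.

[6] S. Burer and A. N. Letchford. On nonconvex quadratic programming with box constraints. *SIAM J. Optim.*, 20:1073–1089, 2009.

[7] K. R. Davidson and S. J. Szarek. Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, volume I, pages 317–366. North-Holland, 2001.

[8] E. de Klerk and D. V. Pasechnik. Approximation of the stability number of a graph via copositive programming. *SIAM J. Optim.*, 12:875–892, 2002.

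[9] S. S. Dey, M. Molinaro, and Q. Wang. Approximating polyhedra with sparse inequalities. *Math. Program.*, 154:329–352, 2015.

[10] P. J. C. Dickinson. A new certificate for copositivity. *Linear Algebra Appl.*, 569:15–37, 2019.

[11] P. J. C. Dickinson, M. Dür, L. Gijben, and R. Hildebrand. Scaling relationship between the copositive cone and Parrilo's first level approximation. *Optim. Lett.*, 7:1669–1679, 2013.

[12] J. W. Gaddum. Linear inequalities and quadratic forms. *Pacific J. Math.*, 8:411–414, 1958.

[13] M. Grötschel, L. Lovász, and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

[14] J.-L. Krivine. Constantes de Grothendieck et fonctions de type positif sur les sphères. *Adv. Math.*, 31:16–30, 1979.

[15] S. Lovett and R. Meka. Constructive discrepancy minimization by walking on the edges. *SIAM J. Comput.*, 44:1573–1582, 2015.

[16] J. E. Maxfield and H. Minc. On the matrix equation $X'X=A$. *Proc. Edinburgh Math. Soc.*, 13:125–129, 1962.

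[17] A. Megretski. Relaxations of quadratic programs in operator theory and system analysis. In *Systems, Approximation, Singular Integral Operators, and Related Topics*, pages 365–392. Birkhäuser, 2001.

[18] A. Nemirovski, C. Roos, and T. Terlaky. On maximization of quadratic form over intersection of ellipsoids with common center. *Math. Program.*, 86:463–473, 1999.

[19] P. A. Parrilo. *Structured Semidefinite Programs and Semialgebraic Geometry Methods in Robustness and Optimization*. PhD thesis, California Institute of Technology, 2000.

[20] J. Zhang and G. Wang. On the $\Omega(n)$ SDP relaxation gap for submodular box-constrained quadratic programming. arXiv:2609.03617, 2026.
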